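# A Short Global Convergence Proof for a Gradient Methodology with Economical Objective Function Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods that consult the objective function only occasionally are attractive when the objective costs much more than its gradient. Varner and Patel introduced a general method of this kind, with a global convergence theorem for objectives that are bounded below and have a locally Lipschitz gradient. However, their proof passes through nine preliminary results, five of which track a nonmonotone acceptance threshold. We prove the theorem from two short lemmas, using the mean value theorem and the convergence of one monotone sequence. We also show by example that two conventions used tacitly in the original proof cannot be dropped.

## 1. Introduction

In some data science problems, such as fitting generalized estimating equations, the gradient is cheap while the objective requires numerical integration. For such problems, Varner and Patel [11] proposed taking gradient-related steps until an inexpensive test is triggered. Only then is the objective evaluated and compared with a threshold, namely the largest of the last $w$ accepted values. Their main result [11, Theorem 3.10] shows that the objective values stay bounded, and gives three conditions under each of which a subsequence of gradients tends to zero. It requires neither a globally Lipschitz gradient nor a bounded level set.

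Unfortunately, the proof is long. It introduces five index maps and sequences, determines by induction when the threshold changes and which iterate attains it, and then derives two summability statements. To our knowledge, no other proof has appeared. A later paper by the same authors [12] treats the monotone case $w=1$, with negative gradient directions and step sizes in a fixed interval.

Other analyses of nonmonotone methods do not cover this setting. They assume a compact level set (Nonmonotone Line Search [7]; Nonmonotone Stabilization [8]), assume a globally Lipschitz gradient (Line Search [3, 4, 6]; Direct Search [5]), or concern methods that test the objective at every step (Proximal Gradient [9]). In particular, the short argument of Grapiglia and Sachs uses both a globally Lipschitz gradient and a bounded level set for this threshold [6, Corollary 3.2].

*We show that there is no need to know when the threshold changes or which iterate attains it.* The thresholds decrease to a limit. Hence, when a step produces a value that ever serves as a threshold, the decrease demanded of that step is at most the distance from the current threshold to the limit (see Lemma 3.2). Together with a lower bound on the step scaling at a rejection (see Lemma 3.1), this gives all three cases from one inequality (see Theorem 3.3).

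The ingredients are classical. The limiting argument is the opening step of the convergence proof of Grippo, Lampariello and Lucidi [7]. Applying the mean value theorem to a failed Armijo test [1] is a textbook device [2, §1.2]. The resulting bound is, up to a factor of two, the contrapositive of [11, Lemma 3.3], and the idea of using it within a block of iterations comes from [11, Lemma 3.9]. Our contribution is to show that these ingredients suffice. We prove each of them below.

We make explicit two conventions on which the proof in [11] relies. First, an inner loop that returns exactly to its starting point counts as a rejection. Second, in the theorem's third case, the Lipschitz constant is taken over sets containing the segments between inner iterates, as the balls constructed in [11] do. Section 4 shows that the statement is false without either convention. That section is not part of the proof.

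## 2. Problem Formulation

We consider the minimization of $F:\mathbb R^n\to\mathbb R$ under the assumptions of [11].

**Assumption 1.** There is a constant $F_{l.b.}>-\infty$ with $F\ge F_{l.b.}$.

**Assumption 2.** $F$ is differentiable, and its gradient $\dot F$ is locally Lipschitz continuous.

Thus, every compact $C\subset\mathbb R^n$ has a constant $\mathcal L(C)\ge0$ such that
$$\|\dot F(\phi)-\dot F(\psi)\|\le \mathcal L(C)\|\phi-\psi\|\qquad\text{for all }\phi,\psi\in C,$$
where $\|\cdot\|$ is the Euclidean norm.

## 3. The General Method

Subsection 3.1 recalls the method of [11], and Subsection 3.2 proves its convergence.

### 3.1. The Method

Fix $\theta_0\in\mathbb R^n$, $\rho,\sigma\in(0,1)$ and an integer $w\ge1$. Set $\delta_0=1$, and count $\theta_0$ as the first accepted point. As in the analysis in [11], there is no stopping tolerance.

**Algorithm 1.** For $k=0,1,2,\dots$, do the following.

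1. Let the *threshold* $\tau_k$ be the largest value of $F$ at the last $w$ accepted points, or at all of them if there are fewer than $w$. If $\dot F(\theta_k)=0$, stop.
2. Starting from $\psi_0^k=\theta_k$, compute $\psi_{j+1}^k=\psi_j^k+\delta_k\alpha_j^k\gamma_j^k$ until the first index $j=j_k$ at which
$$\|\psi_j^k-\theta_k\|>R_k,\quad\text{or}\quad\|\dot F(\psi_j^k)\|\notin I_k,\quad\text{or}\quad j=J_k.$$
3. Let $d_k=-\delta_k\alpha_0^k\dot F(\theta_k)^\intercal\gamma_0^k$. Iteration $k$ is *accepted* if $\psi_{j_k}^k\ne\theta_k$ and
$$F(\psi_{j_k}^k)<\tau_k-\rho d_k. \tag{3.1}$$
In that case, $\theta_{k+1}=\psi_{j_k}^k$ is the next accepted point, and $\delta_{k+1}\ge\delta_k$. Otherwise, the iteration is *rejected*, $\theta_{k+1}=\theta_k$, and $\delta_{k+1}=\sigma\delta_k$.

In [11], an acceptance either leaves $\delta_k$ unchanged or multiplies it by a fixed factor of at least one. We allow any choice with $\delta_{k+1}\geq\delta_k$. The directions, step sizes and test parameters may depend on the whole history, subject to the following requirements, which regroup Properties 1–9 of [11].

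**Property 1 (Step Direction).** Every compact $C$ has constants $\underline g(C),\overline g(C)>0$ such that, whenever $\psi_j^k\in C$,
$$-\dot F(\psi_j^k)^\intercal\gamma_j^k\ge\underline g(C)\|\dot F(\psi_j^k)\|^2\quad\text{and}\quad\|\gamma_j^k\|\le\overline g(C)\|\dot F(\psi_j^k)\|.$$

**Property 2 (Step Size).** Every compact $C$ has constants $\underline\alpha(C),\overline\alpha(C)>0$ such that $\underline\alpha(C)\le\alpha_j^k\le\overline\alpha(C)$ whenever $\psi_j^k\in C$.

**Property 3 (Test Parameters).** There is a function $\overline R:\mathbb R^n\to[0,\infty)$ with $0\le R_k\le\overline R(\theta_k)$. Each $I_k$ is an open interval with positive endpoints that contains $\|\dot F(\theta_k)\|$. The $J_k$ form a bounded sequence of positive integers.

We use Property 3 only through its immediate consequences: $1\le j_k<\infty$, and
$$\dot F(\psi_j^k)\ne0\quad\text{and}\quad\|\psi_j^k-\theta_k\|\le\overline R(\theta_k)\qquad\text{for }j<j_k. \tag{3.2}$$
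Note also that $d_k>0$, and that $F(\theta_k)\le\tau_k$ because $\theta_k$ is the latest accepted point.

### 3.2. Global Convergence Analysis

Throughout this subsection, Assumptions 1–2 and Properties 1–3 hold. The analysis has three steps.

1. *Rejected iterations.* A rejection forces a lower bound on $\delta_k$.
2. *Thresholds.* The thresholds converge, which forces $d_k\to0$ along a subsequence.
3. *Gradients.* Comparing these two facts gives the theorem.

**Rejected iterations.** Let $P_k$ be the polygonal path through $\psi_0^k,\dots,\psi_{j_k}^k$.

**Lemma 3.1.** *Suppose the run is infinite.*

1. *If iteration $k$ is rejected and $C\supset P_k$ is compact, then $\mathcal L(C)>0$ and*
$$\delta_k\ge\frac{(1-\rho)\,\underline g(C)}{\overline\alpha(C)\,\overline g(C)^2\,\mathcal L(C)}. \tag{3.3}$$
2. *If $\bigcup_kP_k$ is bounded, then $\inf_k\delta_k>0$.*
3. *Infinitely many iterations are accepted.*

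*Proof.* (1) Drop the superscript $k$. Some step $j<j_k$ must violate the ordinary Armijo condition
$$F(\psi_{j+1})-F(\psi_j)<\rho\,\delta_k\alpha_j\dot F(\psi_j)^\intercal\gamma_j.$$
Otherwise, since every right-hand side is negative, summing would give $F(\psi_{j_k})<F(\theta_k)-\rho d_k$, and the iteration would be accepted. For this $j$, the mean value theorem gives $\xi\in[\psi_j,\psi_{j+1}]\subset C$ with $\dot F(\xi)^\intercal\gamma_j\ge\rho\dot F(\psi_j)^\intercal\gamma_j$. Hence,
$$
\begin{aligned}
(1-\rho)\underline g(C)\|\dot F(\psi_j)\|^2
&\le\big(\dot F(\xi)-\dot F(\psi_j)\big)^\intercal\gamma_j\\
&\le\mathcal L(C)\,\delta_k\alpha_j\|\gamma_j\|^2
\le\mathcal L(C)\,\delta_k\,\overline\alpha(C)\,\overline g(C)^2\|\dot F(\psi_j)\|^2.
\end{aligned}
$$
The claim follows because $\dot F(\psi_j)\ne0$ by (3.2).

(2) Apply (1) with one closed ball containing every $P_k$. This gives $\Delta>0$ such that $\delta_k\ge\Delta$ at every rejection. Only rejections reduce the scaling, so $\delta_k\ge\min\{1,\sigma\Delta\}$ for all $k$.

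(3) Suppose every iteration $k\ge K$ is rejected, so that $\delta_k\to0$. By (3.2), every step of these iterations starts in the closed ball $B$ of radius $\overline R(\theta_K)$ about $\theta_K$. Its length is therefore at most $\delta_K\overline\alpha(B)\overline g(B)\max_B\|\dot F\|$. So $\bigcup_kP_k$ is bounded, which contradicts (2). ∎

**Thresholds.** Call $m\ge1$ a *threshold index* if $\theta_m\ne\theta_{m-1}$ and $F(\theta_m)\in\{\tau_0,\tau_1,\dots\}$.

**Lemma 3.2.** *Every iterate satisfies $F_{l.b.}\le F(\theta_k)\le F(\theta_0)$. If the run is infinite, then $\{F(\theta_k)\}$ has a strictly decreasing subsequence, there are infinitely many threshold indices, and*
$$d_{m-1}\to0\quad\text{as }m\to\infty\text{ through threshold indices}. \tag{3.4}$$

*Proof.* By (3.1), each newly accepted value is below the current threshold. Hence, $\{\tau_k\}$ is nonincreasing, and $F_{l.b.}\le F(\theta_k)\le\tau_k\le F(\theta_0)$.

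Suppose the run is infinite. By Lemma 3.1(3), every $k$ is followed by $w$ further acceptances, after which the threshold is strictly below $\tau_k$. So the thresholds take infinitely many values $F(\theta_0)>v_1>v_2>\cdots$. For each $i$, the first $m$ with $F(\theta_m)=v_i$ is a threshold index. These indices are distinct, so they have an increasing subsequence, and $F(\theta_m)$ strictly decreases along it.

Finally, let $\tau_\infty=\lim_k\tau_k\ge F_{l.b.}$. At a threshold index $m$, iteration $m-1$ is accepted and $F(\theta_m)\ge\tau_\infty$. By (3.1),
$$0<\rho d_{m-1}<\tau_{m-1}-F(\theta_m)\le\tau_{m-1}-\tau_\infty\longrightarrow0.\qquad∎$$

**Gradients.** We can now prove the main result.

**Theorem 3.3.** *Suppose $F$ satisfies Assumptions 1–2, and Algorithm 1 is run from any $\theta_0$ with Properties 1–3. Then one of the following occurs.*

1. *(Finite Termination) For some $k$, $\dot F(\theta_k)=0$ and $F(\theta_k)\le F(\theta_0)$.*

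2. *(Infinite Iterates) Infinitely many iterations are accepted, and $\{F(\theta_k)\}$ is bounded and has a strictly decreasing subsequence. Moreover, let $C_k$ be compact sets containing $\psi_0^k,\dots,\psi_{j_k}^k$. Then $\liminf_k\|\dot F(\theta_k)\|=0$ in each of the following cases.*

   *(a) $\bigcup_kC_k$ is bounded, in which case so is $\{\theta_k\}$.*

   *(b) $\inf_k\delta_k>0$ and $\liminf_k\underline\alpha(C_k)\underline g(C_k)>0$.*

   *(c) $\liminf_k\delta_k=0$; each $C_k$ contains $P_k$, as is automatic when $C_k$ is convex; and there are threshold indices $m_1<m_2<\cdots$ such that, with $m_0=0$ and $C_u'=\bigcup_{k=m_{u-1}}^{m_u-1}C_k$,*
   $$\liminf_{u\to\infty}\kappa_u>0,\quad\text{where}\quad\kappa_u=\frac{\underline g(C_u')^2\,\underline\alpha(C_u')}{\overline g(C_u')^2\,\overline\alpha(C_u')},$$
   *and, for some $c_0,c_1,c_2,w_1\ge0$, some $w_2\in[0,2]$ and all $u\geq1$,*
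   $$\mathcal L(C_u')\le c_0+c_1\big(F(\theta_{m_{u-1}})-F_{l.b.}\big)^{w_1}+c_2\|\dot F(\theta_{m_u-1})\|^{w_2}. \tag{3.5}$$

*Proof.* By Lemmas 3.1 and 3.2, only the claim about $\liminf_k\|\dot F(\theta_k)\|$ remains. Let $m_1<m_2<\cdots$ be threshold indices, taking the given ones in case (c). Write $k_u=m_u-1$ and $G_u=\|\dot F(\theta_{k_u})\|$. By Properties 1–2, every compact $C$ containing $\theta_{k_u}$ satisfies
$$\delta_{k_u}\,\underline\alpha(C)\,\underline g(C)\,G_u^2\le d_{k_u}, \tag{3.6}$$
and $d_{k_u}\to0$ by (3.4). The three cases correspond to three choices of $C$.

(a) Take for $C$ a closed ball containing every $C_k$. It contains every $P_k$, so $\inf_k\delta_k>0$ by Lemma 3.1(2). Hence, $G_u\to0$.

(b) Take $C=C_{k_u}$. The coefficient of $G_u^2$ is eventually bounded away from zero, so $G_u\to0$.

(c) Take $C=C_u'$. Since $\liminf_k\delta_k=0$, infinitely many blocks $\{m_{u-1},\dots,k_u\}$ contain a rejection. In such a block, let $r$ be the last rejection. Then $r<k_u$, $\delta_{k_u}\ge\sigma\delta_r$, and $P_r\subset C_u'$. Because $\{F(\theta_k)\}$ is bounded and $G_u^{w_2}\le1+G_u^2$, (3.5) gives $\mathcal L(C_u')\le c(1+G_u^2)$ with $c>0$ independent of $u$. Applying (3.3) to $\delta_r$ and substituting in (3.6), we obtain
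$$d_{k_u}\ge\sigma(1-\rho)\,\kappa_u\,\frac{G_u^2}{\mathcal L(C_u')}\ge\frac{\sigma(1-\rho)\,\kappa_u}{c}\cdot\frac{G_u^2}{1+G_u^2}.$$
Hence, $G_u\to0$ along these blocks. ∎

**Remark 3.4 (Recovering the original statement).** Case (c) of [11, Theorem 3.10] uses one particular sequence $\{m_u\}$. Let $\ell_0=0$, and let $\ell_1<\ell_2<\cdots$ be the indices $m$ with $\theta_m\ne\theta_{m-1}$. With $o_0=g_0=0$, define
$$o_s=\max\{t\le o_{s-1}+w:F(\theta_{\ell_t})=\tau_{\ell_{o_{s-1}+w}}\},\qquad g_u=\min\{o_s:o_s\ge g_{u-1}+w\}.$$
The threshold in the definition of $o_s$ is the maximum of $F(\theta_{\ell_t})$ over $o_{s-1}<t\le o_{s-1}+w$. Thus, $o_s>o_{s-1}$, every $g_u$ is finite, and $m_u=\ell_{g_u}$ is a threshold index for $u\ge1$. Since $\theta_{m_u-1}=\theta_{\ell_{g_u-1}}$, this choice makes $C_u'$ and (3.5) exactly the sets and growth condition of [11].

The original statement also assumes that $C_{k+1}\subset C_k$ after a rejection, and that $\bigcup_kC_k$ is unbounded in (b) and (c). Theorem 3.3 needs neither assumption.

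## 4. Necessity of the Two Conventions

We now justify the conventions described in Section 1. Both examples have $n=1$, $w=2$, $\rho=1/2$, negative gradient directions, and $\delta_{k+1}=\delta_k$ after an acceptance.

**Inner loops that return to their start.** The proofs of [11, Lemmas 3.2 and 3.6] treat $\theta_{k+1}=\theta_k$ as a rejection, although the pseudocode there checks only (3.1). Suppose we check only (3.1), while computing the threshold from the last $w$ distinct iterates as in [11].

Let $F(\theta)=\theta^2/2$, $\theta_0=2$, $R_k=3$ and $I_k=(1/2,3)$. In iteration $0$, take $J_0=1$ and step size $1/2$. In all later iterations, take $J_k=2$ and step size $2$. The first iteration moves to $\theta_1=1$, and every later inner loop is $1\to-1\to1$. In each iteration, $\tau_k=d_k=2$, so (3.1) reads $1/2<1$ and holds. The scaling is never reduced, and the run remains at a nonstationary point forever.

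Such stalling is all that this convention excludes, because we used it only to ensure that the iterates move infinitely often. On any run of the unmodified pseudocode that does move infinitely often, our proof applies with acceptances counted in Lemma 3.2 only when the iterate moves.

**Sets that omit the segments.** The sets $C_k$ constructed in [11, Lemma 3.2] are balls, and [11, Lemma 3.3] applies Taylor's theorem along the steps inside them. The wording of [11, Theorem 3.10] refers to this construction, but does not list convexity among its requirements. We show that case (c) fails if finite sets $C_k$ are allowed. As in the constructions of [10, 12], we prescribe values and slopes along a planned trajectory.

Let $\sigma=1/4$, $\alpha_j^k=1/8$ and $M_u=2^{3^u}$, so that $M_{u+1}=M_u^3$. Starting from $a_0=0$, define for $u\ge0$
$$p_u=a_u+M_u^{-2},\qquad b_u=p_u+1,\qquad a_{u+1}=b_u+M_{u+1}^{-2},$$
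$$r_{u,i}=b_u+4^{-i}\qquad(0\le i<3^{u+1}).$$
The offsets of $a_{u+1}$ and $p_{u+1}$ from $b_u$ are $4^{-3^{u+1}}$ and $2\cdot4^{-3^{u+1}}$, and $b_{u+1}>b_u+1$. So all these points are distinct, and they have no finite accumulation point. Hence, there is a smooth $F\ge-1$ with the following data.

| Point | $a_u$ | $p_u$ | $b_u$ | $r_{u,i}$ |
|---|---|---|---|---|
| $F$ | $1/M_u$ | $0$ | $0$ | $1$ |
| $\dot F$ | $-M_u$ | $-M_{u+1}$ | $-M_{u+1}$ | $-M_{u+1}$ |

To construct it, multiply the prescribed affine function at each point by a smooth cutoff with values in $[0,1]$ that equals one near that point. Choose the supports disjoint and sufficiently narrow, and sum.

At $a_u$ and $b_u$, take $R_k=2$ and $I_k=(1,2M_{u+1})$. Take $J_k=2$ at $a_u$ and $J_k=1$ at $b_u$. Suppose that $\theta_k=a_u$, $\delta_k/8=1/M_{u+1}$ and $\tau_k=1/M_u$, as holds for $k=u=0$. The run then proceeds as follows.

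1. The inner loop is $a_u\to p_u\to b_u$, with $d_k=1/M_u$. It is accepted, and the threshold remains $1/M_u$.
2. From $b_u$, the $3^{u+1}$ points $r_{u,i}$ are tried in turn. Each has value $1$ and is rejected. This reduces $\delta/8$ to $1/M_{u+2}$.
3. The next trial point is $a_{u+1}$, with $d=1/M_{u+1}$. It is accepted because $3/(2M_{u+1})<1/M_u$, and the threshold becomes $1/M_{u+1}$.

The pattern therefore repeats for every $u$. The indices of Remark 3.4 are $g_u=2u$, with $\theta_{m_u}=a_u$. For $m_u\le k<m_{u+1}$, let
$$C_k=C_{u+1}'=\{a_u,p_u,b_u,a_{u+1}\}\cup\{r_{u,i}:0\le i<3^{u+1}\}.$$
These sets contain the inner iterates, are unchanged after a rejection, and have unbounded union. On $C_{u+1}'$, the derivative equals $-M_{u+1}$ except at $a_u$, which is at distance at least $M_u^{-2}$ from the other points. So we may take
$$\mathcal L(C_{u+1}')=M_{u+1}M_u^2\le M_{u+1}^2=|\dot F(b_u)|^2,$$
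which is (3.5). Also, $\kappa_u=1$ and $\delta_k\to0$. Thus, every hypothesis of case (c) other than $P_k\subset C_k$ holds, yet $|\dot F(\theta_k)|\to\infty$.

## 5. Conclusion

We gave a short, self-contained proof of the global convergence theorem of Varner and Patel. A rejected inner loop contains a step that fails the ordinary Armijo condition, which bounds the scaling from below (Lemma 3.1). The thresholds converge, so the required decrease tends to zero along the steps that produce threshold values (Lemma 3.2). These facts replace the inductive description of the thresholds and the summability estimates in [11]. They also allow any nondecreasing update of the scaling after an acceptance, and any division of the run into blocks at threshold indices.
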